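# Solving Partially Observed Discounted MDPs with Predictions on Transition Matrices: A Threshold Set by the Number of Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted Markov decision processes with $S$ hidden states, $A$ actions and horizon $H=(1-\gamma)^{-1}$. The learner holds a black-box prediction of the transition matrix, whose row-wise $\ell_1$ error $\mathrm{Dist}$ is unknown. Without a prediction, such problems can require exponentially many episodes. We show that the accuracy at which a prediction removes this cost is inverse polynomial in $S$ and $H$. It does not depend on the number of actions, observations or unknown parameters.

We first prove an impossibility result. For every $D\le 1/H$ there is a prediction with at most $H^7D^{-3}$ states and error at most $D$ for which improving the no-data guarantee by a factor of 16 takes $\Omega(A^{H/4})$ episodes. Only one bit of the state is hidden. We then give an algorithm that needs no observability assumption and no knowledge of $\mathrm{Dist}$. Whenever $(4S^2H^2\,\mathrm{Dist})^k\le\epsilon/(4H)$, it finds an $\epsilon$-optimal policy from $A^{k-1}\,\mathrm{poly}(S,H)^k\,\epsilon^{-2}\log|\Theta|$ episodes, where $\Theta$ is any finite model class containing the truth.

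## 1 Introduction

The cost of learning a near-optimal policy in a Markov decision process (MDP) is well understood when the state is visible. When the state is hidden, a combination lock with $O(H)$ states already forces $A^{\Omega(H)}$ episodes [14]. The main known routes to polynomial bounds assume that observations reveal enough about the state [11, 19], or that the state is disclosed during training [18].

In this paper an instance is a tuple $\mathcal M=(\mathcal S,\mathcal A,\mathcal O,P,r,\gamma,q)$. The sets of states, actions and observations are finite, with $|\mathcal S|=S$ and $|\mathcal A|=A$. The unknown transition matrix $P$ has one row for each state-action pair. Its entry $p(j,o\mid i,a)$ is the probability that action $a$ in state $i$ leads to state $j$ and observation $o$. The reward $r(a,o)\in[0,1]$, the discount factor $\gamma$ and the initial distribution $q$ are known. The learner runs episodes that start from $q$. It sees only the observations, and it may end an episode at any time.

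Lyu, Jiang and Cheung [22] proposed giving the learner a predicted matrix $\hat P$ of unknown quality. They asked whether it can lower the sample complexity. For visible states and a generative model, they showed that the minimax rate of [2] cannot be improved. Their hard instances lie within $O(\epsilon/H^2)$ of the prediction. So in the worst case a prediction is either sufficient by itself or useless (see also Appendix A).

Hidden states leave much more room for a coarse prediction to help, because different combination locks have very different transition matrices. The setting is also natural, since simulators often model variables that real sensors do not report. This leads to our question:

*How accurate must a predicted transition matrix be to make every partially observed MDP learnable, at accuracies far beyond that of the prediction itself?*

We determine the answer up to a polynomial.

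**Impossibility result.** Section 3 constructs hard instances inside an arbitrarily small neighborhood of one known model. At error $D$ they have at most $H^7D^{-3}$ states and require $\Omega(A^{H/4})$ episodes. The predicted system is a fully observed MDP, and the real system has a single hidden bit. A second version has two actions and quasi-polynomially many states, and requires $2^{\Omega(H/\log^2H)}$ episodes.

**Leveraging the prediction without knowing its error.** Section 4 gives an algorithm called Splice, Fit and Plan (SFP). It explores with a single policy computed from $\hat P$. Once $\mathrm{Dist}<1/(4S^2H^2)$, it reaches any accuracy, and the exponent of $A$ no longer grows with the horizon in the usual linear way. The condition does not involve $A$, $|\mathcal O|$ or the size of the model class.

**A threshold.** Put $\mathrm{Dist}=S^{-c}$, let $H$ be at most a small power of $S$, and ask for inverse-polynomial accuracy. The worst-case number of episodes is

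$$(SA|\mathcal O|)^{O(1)}\ \text{ if } c>2,\qquad\qquad (SA|\mathcal O|)^{\Omega(H)}\ \text{ if } c<1/3 .$$

We do not locate the critical exponent within $[1/3,2]$, and our results concern samples rather than running time. Appendix D lists what remains open.

### 1.1 More about the Prediction $\hat P$

We use the error measure of [22]:

$$\mathrm{Dist}(P,\hat P)=\max_{i,a}\sum_{j,o}\big|p(j,o\mid i,a)-\hat p(j,o\mid i,a)\big| .$$

It covers errors in both the dynamics and the sensors. The prediction may come from a physics engine, a related task, or a calibration run in which the state was measured. We assume nothing else about it. In particular, the state may be impossible to infer under both $P$ and $\hat P$.

It matters that the prediction describes transitions. An ordinary lock placed behind a door that opens with tiny probability barely changes the value of any policy. Opening that lock still takes exponentially many episodes. So accurate predictions of values cannot play the role that $\hat P$ plays here.

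### 1.2 Techniques Overview

**Upper bound.** A first attempt is to expand the value of each policy in the entries of $P-\hat P$. Truncating the expansion gives a misspecified linear bandit. Its error is amplified by the square root of its dimension [5, 17], so this route needs $\mathrm{Dist}$ to shrink with $A|\mathcal O|$.

We expand in policies instead. Under $\hat P$, a stretch of behavior acts on the hidden state as an $S\times S$ matrix. A few fixed policies therefore span all such stretches. Replacing a stretch by a combination of these policies leaves a *defect*, which acts as zero under $\hat P$ and is small under $P$. We then expand the behavior before each defect in the same way. After $k$ rounds, each term either can be tested by splicing at most $k$ fixed policies, or contains $k$ defects and is negligible.

**Lower bound.** We let the known dynamics act as the verifier in an interactive proof. The agent makes claims about a secret polynomial, and each claim is reduced to a new claim at a random point. A false claim turns into a true one only with small probability. The real system differs from the prediction by silently recording this rare event. That small change makes the verifier perfectly sound, so an agent with partial knowledge of the secret receives no signal.

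### 1.3 Related Work

**Predictions and approximate models.** Our setting belongs to the study of algorithms with predictions [23]. Golowich and Moitra [8] consider predicted action values. Approximate transition models are studied in [6, 10, 22, 24], and Rakhsha et al. [25] use a series in the model error to speed up value iteration. These works assume a visible state. Liu et al. [20] use an abstract simulator when observations determine the state. The closest in spirit is Wagenmaker et al. [27], who transfer exploration policies from a simulator to a low-rank MDP.

**Partial observability.** Polynomial or quasi-polynomial bounds are known under revealing or observability conditions [9, 11, 19]. They are also known when the state is available during training [3, 18]. We use neither assumption. The standard lower bound [14] uses models at constant distance from one another, so it does not apply near a prediction.

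**Borrowed tools.** Spanners of policies appear in [9]. Policies spliced together with random actions are used for latent MDPs by Kwon et al. [15]. We also use optimal design [13], barycentric spanners [1] and a standard likelihood bound [28]. The reduction of claims along lines comes from the sum-check protocol [21] and its small-space versions [7]. The property we need from it is known as round-by-round soundness [4].

### 1.4 Notations

We write $H=(1-\gamma)^{-1}$ and abbreviate $\mathrm{Dist}(P,\hat P)$ to $\mathrm{Dist}$. For a matrix $X$, let $\|X\|=\max_i\sum_j|X_{ij}|$. The all-ones vector is $\mathbf 1$. The set of histories of length $n$ is $\mathcal H_n=(\mathcal A\times\mathcal O)^n$, and $e_h$ is the indicator function of the history $h$.

## 2 Preliminaries

### 2.1 Value Function

Let $B_{a,o}$ be the $S\times S$ matrix with entries $p(j,o\mid i,a)$. For $h=(a_1,o_1,\dots,a_n,o_n)$, put

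$$B_h=B_{a_1,o_1}\cdots B_{a_n,o_n},\qquad P(h)=q^\top B_h\mathbf 1 .$$

A policy $\pi$ maps histories to distributions over actions. Let $\pi(h)$ be the product of the probabilities it assigns to the actions in $h$. Then $h$ occurs with probability $\pi(h)P(h)$, and

$$v^\pi(P)=\sum_{t\ge1}\gamma^{t-1}\sum_{h\in\mathcal H_t}\pi(h)P(h)\,r(a_t,o_t).$$

A policy is $\epsilon$-optimal if its value is within $\epsilon$ of $\max_\pi v^\pi(P)$.

### 2.2 Probes and Their Matrices

For a function $g:\mathcal H_n\to\mathbb R$, let $B(g)=\sum_h g(h)B_h$. Define $\hat B(g)$ in the same way from $\hat P$. Functions are concatenated by $(gg')(hh')=g(h)g'(h')$, so that $B(gg')=B(g)B(g')$.

A *probe* of length $n$ is a pair $x=(\pi,\phi)$, where $\pi$ is an $n$-step policy and $\phi:\mathcal H_n\to[-1,1]$. We also regard it as the function $x(h)=\pi(h)\phi(h)$. The probes of length $n$ form a compact set $\mathcal X_n$, and $\mathcal X_0=[-1,1]$. After a prefix $h$, the probe continues as a shorter probe $x_h$, with $x(hh')=\pi(h)\,x_h(h')$.

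The following is a form of the simulation lemma [12]. It is proved in Appendix C.1.

**Lemma 1.** Every $x\in\mathcal X_n$ satisfies $\|B(x)\|\le1$ and $\|B(x)-\hat B(x)\|\le n\,\mathrm{Dist}$. Every policy satisfies $|v^\pi(P)-v^\pi(\hat P)|\le H^2\,\mathrm{Dist}/2$.

So an optimal policy for $\hat P$ is $H^2\,\mathrm{Dist}$-optimal. We call this the *no-data guarantee*.

## 3 An Impossibility Result

**Definition 1.** An algorithm *$\epsilon$-solves* a class $\Theta$ of transition matrices with $T$ episodes if, for every $P\in\Theta$, it runs at most $T$ episodes and returns an $\epsilon$-optimal policy with probability at least $1/2$. It may know $\Theta$, $\hat P$ and the prediction error.

**Theorem 1.** Let $0<D\le1/H$ and $\epsilon=DH^2/16$. In each case below there are a prediction $\hat P$ and a class $\Theta$ with $\mathrm{Dist}(P,\hat P)\le D$ for all $P\in\Theta$. The observation reveals all of the state except one bit.

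**(a)** If $H\ge8$, the instance has $|\mathcal O|\le S\le H^7D^{-3}$ and $1/D\le A\le(H^2/D)^{H/4}$. Any algorithm that $\epsilon$-solves $\Theta$ needs

$$T\ge\tfrac12A^{H/4}-2 .$$

**(b)** If $H$ exceeds an absolute constant and $D\ge2^{-\sqrt H}$, the instance has $A=2$ and $|\mathcal O|\le S\le D^{-O(\log H/\log\log H)}$. Any algorithm that $\epsilon$-solves $\Theta$ needs

$$T\ge2^{\Omega(H/\log^2H)} .$$

The proof is in Appendix B. As an example, take $D=H^{-10}$. Under every policy, the real and predicted trajectories then agree for $H$ steps up to total variation $H^{-9}$, hidden states included. Even so, exponentially many episodes are needed to beat the no-data guarantee by a factor of 16. Part (b) shows that no bound quasi-polynomial in $S$, $H$ and $1/\epsilon$ is possible, even with two actions.

Here is the intuition. The secret is a polynomial $\theta$, and the visible state is a claim "$\theta(\sigma)=y$". An action announces the restriction of $\theta$ to a line through $\sigma$. The known dynamics then move the claim to a random point of that line. At the end, the real system pays a small reward if the claim is true.

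A wrong announcement agrees with $\theta$ at only a few points. Landing on one of them would let the agent recover, and would leak information about $\theta$. The real system sets the hidden bit on exactly these transitions, and never pays once the bit is set. This changes little probability in each row. Yet a reward now requires every announcement to be correct.

## 4 Leveraging a Black-Box Prediction $\hat P$

Algorithm 1 takes a finite class $\Theta$ that contains $P$. Corollary 1 removes this requirement. We first build the exploration segments that the algorithm uses.

> **Algorithm 1: Splice, Fit and Plan (SFP)**
>
> 1. **Input:** prediction $\hat P$, class $\Theta$, budget $T\ge2$, confidence $\delta$. Set $K=\lceil\log_2T\rceil$ and $\beta=\ln(|\Theta|/\delta)$.
> 2. For each episode $t=1,\dots,T$:
>    - Draw independent lengths $m_0\ge0$ and $m_1,\dots,m_{K-1}\ge1$, with $\Pr[m_0=m]=(1-\gamma)\gamma^m$ and $\Pr[m_i=m]=(1-\gamma)\gamma^{m-1}$.
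>    - Run the segments $\nu_{m_0},\dots,\nu_{m_{K-1}}$ of (2) in order, and record the history $h^t$.
> 3. Put $\mathcal L(P')=\sum_t\ln P'(h^t)$ and $\Theta_T=\{P'\in\Theta:\mathcal L(P')\ge\max_\Theta\mathcal L-2\beta\}$.
> 4. Let $\tilde P$ minimize $\mathrm{Dist}(P',\hat P)$ over $P'\in\Theta_T$.
> 5. **Output** $\tilde P$ and an optimal policy for $\tilde P$.

### 4.1 Exploration Segments and Defects

We use the Kiefer–Wolfowitz theorem [13] in the following form. Suppose a compact subset of a Euclidean space spans a subspace $V\ne\{0\}$. Then the set carries a finitely supported distribution whose second-moment operator $\Sigma$ is invertible on $V$, and $\langle X,\Sigma^{-1}X\rangle\le\dim V$ for every $X$ in the set.

Apply this to $\{\hat B(x):x\in\mathcal X_n\}\subset\mathbb R^{S\times S}$. We obtain a distribution $\mu_n$ on probes. For $x\in\mathcal X_n$ define

$$c_x(x')=\langle\hat B(x),\Sigma^{-1}\hat B(x')\rangle,\qquad \bar x=\mathbb E_{x'\sim\mu_n}\big[c_x(x')\,x'\big].$$

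We call the function $\bar x$ the *surrogate* of $x$. We have $\mathbb E\,c_x^2=\langle\hat B(x),\Sigma^{-1}\hat B(x)\rangle\le S^2$. Together with the Cauchy–Schwarz inequality, this gives

$$\hat B(\bar x)=\hat B(x),\qquad \mathbb E_{\mu_n}|c_x|\le S,\qquad |c_x|\le S^2. \tag{1}$$

For $n=0$, the first identity says that $\bar x=x$.

Let $\rho_n(h)=\mathbb E_{(\pi,\phi)\sim\mu_n}[\pi(h)]$. This is the weight of the policy that draws a probe from $\mu_n$ and follows it. Let $U(a,o)=1/A$ be the weight of one uniformly random action. The *exploration segments* are

$$\nu_0=1,\qquad \nu_n=\tfrac12\rho_n+\tfrac12\,U\rho_{n-1}\quad(n\ge1). \tag{2}$$

For $x=(\pi,\phi)\in\mathcal X_n$ with $n\ge1$, the *defect* of $x$ is

$$z_x=\sum_{a,o}\pi(a)\,e_{(a,o)}\,\overline{x_{(a,o)}}\;-\;\bar x ,$$

where $\pi(a)$ is the probability of the first action. It compares passing to the surrogate after one step with passing to it at once. Let $\mathcal Z_n$ be the set of these defects.

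**Lemma 2.** Suppose $\mathrm{Dist}(P,\hat P)\le D$. For all $x\in\mathcal X_n$ and $z\in\mathcal Z_n$:

1. $|\bar x|\le2S^2\nu_n$ and $|z|\le2S^2A\,\nu_n$ pointwise;
2. $\|B(|\bar x|)\|\le S$ and $\|B(|z|)\|\le2S$;
3. $\|B(z)\|\le2SnD$.

Lemma 2 is proved in Appendix C.1.

### 4.2 Algorithm Description

Step 2 uses the same randomized policy in every episode. Each segment ignores what happened before it began. An episode has expected length at most $KH$. Step 3 keeps the models that explain the data.

Step 4 picks the surviving model closest to the prediction. The true model survives with high probability, so $\tilde P$ is then at least as close to $\hat P$ as $P$ is. This is why SFP needs neither $\mathrm{Dist}$ nor $\epsilon$ as input.

### 4.3 Analysis of the Sample Complexity

The *record* of an episode consists of its segment lengths and its history. Let $\mathrm{Hel}^2(P,P')$ be the squared Hellinger distance between the laws of the record under $P$ and $P'$, normalized as $\sum(\sqrt p-\sqrt{p'})^2$. Put

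$$\Gamma=16S^5AH^2 .$$

The main lemma says that two models near the prediction that agree on the exploration policy agree on all policies.

**Lemma 3.** Let $\gamma\ge1/2$, and let $P$ and $P'$ both be within distance $D$ of $\hat P$. For every policy $\pi$ and every $1\le k\le K$,

$$|v^\pi(P)-v^\pi(P')|\le H\Big(4\sqrt{S^3\Gamma^{k-1}}\;\mathrm{Hel}(P,P')+(4S^2H^2D)^k\Big).$$

**Theorem 2.** Let $\gamma\ge1/2$, $\delta\in(0,1/2]$ and $P\in\Theta$. Put $\zeta=4S^2H^2\,\mathrm{Dist}$. With probability at least $1-\delta$, the model returned by SFP satisfies

$$\sup_\pi|v^\pi(\tilde P)-v^\pi(P)|\le H\min_{1\le k\le K}\left\{8\sqrt{\frac{S^3\Gamma^{k-1}\ln(|\Theta|/\delta)}{T}}+\zeta^k\right\}. \tag{3}$$

In particular, let $\epsilon\in(0,H]$ and let $k\ge1$ satisfy $\zeta^k\le\epsilon/(4H)$. On the same event, the returned policy is $\epsilon$-optimal provided

$$T\ge1024\,S^3H^2\,\Gamma^{k-1}\,\epsilon^{-2}\ln(|\Theta|/\delta).$$

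**Corollary 1.** Suppose no model class is given. Then SFP can construct one with

$$\ln|\Theta|\le S^2A|\mathcal O|\,\ln\big\lceil S|\mathcal O|KHT/\delta\big\rceil$$

such that, for every $P$, the bound (3) holds with probability at least $1-2\delta$ after adding $H/T$ to its right side.

**Corollary 2.** Fix $c>0$ outside $[1/3,2]$ and $c'\ge c$. There is $\kappa>0$ such that the following holds for all large $S$ and all $8\le H\le S^\kappa$. Consider the task of $S^{-c'}$-solving all instances with at most $S$ states and $\mathrm{Dist}\le S^{-c}$.

1. If $c>2$, then $(SA|\mathcal O|)^{O(1)}$ episodes suffice for all $\mathcal A$, $\mathcal O$ and $\hat P$.
2. If $c<1/3$, then $(SA|\mathcal O|)^{\Omega(H)}$ episodes are necessary for some $\mathcal A$, $\mathcal O$ and $\hat P$.

The implied constants depend only on $c$ and $c'$.

These results are proved in Appendix C. We add four observations.

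- **Every accuracy is reachable.** If $\mathrm{Dist}\le1/(8S^2H^2)$, we may take $k=\lceil\log_2(4H/\epsilon)\rceil$. A prediction of fixed quality thus gives a quasi-polynomial bound at every accuracy.
- **The guarantee covers all policies.** By (3), one can afterwards optimize over any restricted class, such as memoryless controllers.
- **The growing power of $A$ is necessary.** Appendix B.3 shows that accuracy $H(D/4)^j/2$ can require $A^j/2-2$ episodes.
- **The method can be made robust.** One can also run any prediction-free algorithm and compare the two outputs. By Hoeffding's inequality, this takes $O(H^2\epsilon^{-2}\log(1/\delta))$ further episodes.

### 4.4 Sketch of the Proof of Lemma 3

Take any probe, and move the time at which it passes to its surrogate from the start to the end. This writes the probe as its surrogate plus a sum of terms. In each term, the original policy is followed by a defect.

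The defect depends on the history so far, and there are exponentially many histories. However, its effect under the two models is a vector in $\mathbb R^{2S}$. So $2S$ of these vectors span all the others, with coefficients in $[-1,1]$. The coefficients turn the prefix into a new probe, and we repeat the argument on that probe.

After $k$ rounds, two kinds of terms remain. Those with fewer than $k$ defects are dominated by the exploration policy. Those with $k$ defects are small by Lemma 2(3).

## Appendix A. Comparison with Lyu, Jiang and Cheung

For visible states and $N$ state-action pairs, Theorem 2 of [22] states the sample bound

$$\tilde O\big(H^4S\epsilon^{-2}+H^4N\min\{1,\mathrm{Dist}^2\}\epsilon^{-2}+H^2N\epsilon^{-1}\big)$$

for expected suboptimality $\epsilon$. We do not use this bound, and the following standard bandit instance shows that it cannot hold as stated.

Let $\gamma=1/2$, $\epsilon\le1/12$ and $A=\lceil1/\epsilon\rceil$. A start state has $A$ actions. Each leads either to an absorbing state with reward 1 or to an absorbing state with reward 0. Under $\hat P$, every action succeeds with probability $1/2$. Under $P_a$, action $a$ succeeds with probability $1/2+3\epsilon$ instead. Then $\mathrm{Dist}=6\epsilon$, and the displayed bound is $\tilde O(\epsilon^{-2})$.

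Run any algorithm with $T$ samples on $\hat P$. In expectation, some action $a$ is sampled at most $3T/A$ times and receives output probability at most $3/A$. One sample of $a$ has KL divergence at most $36\epsilon^2$. By the divergence decomposition [16, Lemma 15.1] and Pinsker's inequality, the expected output probability of $a$ under $P_a$ is at most

$$3/A+\sqrt{54T\epsilon^2/A}.$$

This is at most $1/2$ when $T\le A/(864\epsilon^2)$, and the expected suboptimality is then at least $3\epsilon/2$. Hence $\Omega(\epsilon^{-3})$ samples are necessary.

## Appendix B. Proofs for Section 3

### B.1 The Construction and an Auxiliary Lemma

Let $\mathbb F$ be a field whose size $Q$ is a power of two. Fix positive integers $\ell$, $d$ and $R$. Fix sets $C_1,\dots,C_R\subseteq\mathbb F$, each of size at least $2d/D$.

Let $\mathcal F$ be the vector space of polynomials $\theta\in\mathbb F[X_1,\dots,X_\ell]$ that have degree at most $d$ in each variable and satisfy $\theta(0)=0$. Its dimension is $(d+1)^\ell-1$.

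**States.** There is an absorbing goal state. The other states are

$$(t,\sigma,y,b)\in\{0,\dots,R\}\times\mathbb F^\ell\times\mathbb F\times\{0,1\}.$$

The initial state is $(0,0,0,0)$. The observation is the new state with $b$ removed. The reward is 1 when the goal is observed, and 0 otherwise.

**Predicted transitions.** An action is a vector $a\in\mathbb F^d$. Round $t\in\{1,\dots,R\}$ starts in a state $(t-1,\sigma,y,b)$. It uses the coordinate $c\in\{1,\dots,\ell\}$ with $c\equiv t\pmod\ell$. The action defines the *announced polynomial*

$$f_t(X)=y+\sum_{j=1}^d a_j\,(X^j-\sigma_c^j),$$

which satisfies $f_t(\sigma_c)=y$. A coin $\tau_t$ is drawn uniformly from $C_t$. Let $\sigma'$ be $\sigma$ with coordinate $c$ replaced by $\tau_t$. The next state is $(t,\sigma',f_t(\tau_t),b)$. States with $t=R$ are absorbing.

**True transitions.** Fix $\theta\in\mathcal F$. Let $\theta_t$ be the univariate polynomial obtained from $\theta$ by fixing every coordinate except $c$ at its value in $\sigma$. The matrix $P_\theta$ differs from $\hat P$ in two ways.

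1. In round $t$, the bit $b$ is set to 1 if $f_t\ne\theta_t$ but $f_t(\tau_t)=\theta_t(\tau_t)$.
2. A state $(R,\sigma,y,0)$ with $y=\theta(\sigma)$ moves to the goal with probability $D/2$, and otherwise stays.

Distinct polynomials of degree at most $d$ agree in at most $d$ points. So the first change moves probability at most $d/|C_t|\le D/2$ in each row. Hence $\mathrm{Dist}(P_\theta,\hat P)\le D$. Put $\Theta=\{P_\theta:\theta\in\mathcal F\}$.

**Two-action version.** The $d\log_2Q$ bits of $a$ are entered one per step into an observed buffer. The transition of the round takes place when the last bit arrives. This multiplies the number of states per step by at most $Q^d$, and it leaves $\mathrm{Dist}$ unchanged.

Let $L$ be the number of steps taken by the $R$ rounds. Thus $L=R$ in the first version and $L=Rd\log_2Q$ in the second.

An episode *opens* $\theta$ if it completes all rounds with $f_t=\theta_t$ for every $t$. This depends only on $\theta$ and the observed history.

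**Lemma 4.** Let $L\le H/2$ and $D\le1/H$. Let $\theta$ be uniform on $\mathcal F$ and independent of the learner. Suppose that every episode of every learner interacting with $\hat P$ opens $\theta$ with probability at most $\omega$. Then any algorithm that $(DH^2/16)$-solves $\Theta$ has $T\ge1/(2\omega)-2$.

*Proof.* We first show that, under $P_\theta$, the state after round $R$ has $b=0$ and $y=\theta(\sigma)$ exactly when the episode opens $\theta$.

If the episode opens $\theta$, this is immediate. Conversely, suppose both conditions hold after round $t$. Then $f_t(\tau_t)=\theta_t(\tau_t)$ and the bit was not set, so $f_t=\theta_t$. Evaluating at the old coordinate $\sigma_c$ shows that $y=\theta(\sigma)$ held before round $t$. The bit was also 0 then, since it is never cleared. Backward induction proves the claim.

It follows that the value of a policy is its probability of opening $\theta$, multiplied by

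$$V=\gamma^L\sum_{s\ge0}\gamma^s\big(1-(1-D/2)^{s+1}\big)=\frac{\gamma^L\,D/2}{(1-\gamma)(1-\gamma+\gamma D/2)}\ge\frac{DH^2}{8}.$$

Here we used $\gamma^L\ge1-L/H\ge1/2$ and $D\le1/H$.

The initial claim $\theta(0)=0$ is true. So the policy that always plays the non-constant coefficients of $\theta_t$ opens $\theta$ surely. Therefore a $(DH^2/16)$-optimal policy opens $\theta$ with probability at least $1/2$.

Now run the algorithm on $\hat P$ and on $P_\theta$, with the same coins and the same internal randomness. The bit $b$ affects observations only through the goal. So the two runs coincide unless some episode of the run on $\hat P$ opens $\theta$. That event has probability at most $T\omega$.

Finally, consider the policy returned by the run on $\hat P$. Its probability of opening $\theta$ is the same under $\hat P$ and $P_\theta$. Treating it as one more episode shows that this probability has mean at most $\omega$. By Markov's inequality, it reaches $1/2$ with probability at most $2\omega$. The average success probability is thus at most $(T+2)\omega$, and it must be at least $1/2$. ∎

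### B.2 Proof of Theorem 1

**Part (a).** Put $n=\lfloor H/4\rfloor\ge2$, $\ell=2$, $d=n-1$ and $L=R=2n\le H/2$. Let $Z=\lceil2d/D\rceil$, so that $Z\le H/(2D)$. Let $Q$ be the least power of two greater than $RZ$. Then

$$1/D\le Q\le H^2/(2D).$$

Choose $C_1,\dots,C_R$ to be disjoint subsets of $\mathbb F\setminus\{0\}$ of size $Z$. We have $S=2(R+1)Q^3+1\le H^7D^{-3}$ and $A=Q^{n-1}$, which gives the stated bounds.

In the $n$ odd rounds, the second coordinate of $\sigma$ equals $0,\tau_2,\tau_4,\dots,\tau_{2n-2}$. These are $d+1$ distinct field elements. An episode that opens $\theta$ specifies $\theta(X,s)$ for each of these values $s$, and so determines $\theta$ by interpolation.

Each episode therefore opens at most one secret. Lemma 4 applies with

$$\omega^{-1}=|\mathcal F|=Q^{n^2-1}=A^{n+1}\ge A^{H/4}.$$

**Part (b).** Use the two-action version. Let $\ell=d$ be the least integer with $(\ell+1)^\ell>H$, so that $\ell=O(\log H/\log\log H)$. Let $Q$ be the least power of two that is at least $4\ell^2/D$. Take $C_t=\mathbb F$ for all $t$. For large $H$ we have $Q\le(2/D)^2$.

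Put $n=\lfloor H/(2\ell^2\log_2Q)\rfloor$ and $R=n\ell$. Then $L\le H/2$, and

$$S\le2(L+1)Q^{2\ell+1}+1=D^{-O(\ell)}.$$

Since $\log_2Q\le2+2\sqrt H$, we have $n\ge1$ for large $H$. Hence $n\ge H/(4\ell^2\log_2Q)$.

Draw all coins of an episode in advance. Let $\sigma^1,\dots,\sigma^n$ be the points reached after rounds $\ell,2\ell,\dots,n\ell$. They are independent and uniform on $\mathbb F^\ell$. Let $r_s$ be the rank of the linear functionals $\theta\mapsto\theta(\sigma^1),\dots,\theta\mapsto\theta(\sigma^s)$ on $\mathcal F$.

Opening $\theta$ requires each of the $n$ functionals to take the value claimed in the history. Conditional on the run, this has probability at most $Q^{-r_n}$.

For $s<n$ we have $r_s<n\le\dim\mathcal F$. So some nonzero polynomial in $\mathcal F$ vanishes at $\sigma^1,\dots,\sigma^s$. Its total degree is at most $\ell^2$. By the Schwartz–Zippel lemma [26], it vanishes at $\sigma^{s+1}$ with probability at most $\ell^2/Q$. If it does not vanish there, the rank increases. Consequently

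$$\mathbb E\,Q^{-r_n}\le\Big(\frac{\ell^2+1}{Q}\Big)^n\le(D/2)^n\le Q^{-n/2}\le2^{-H/(8\ell^2)}.$$

Lemma 4 completes the proof. ∎

### B.3 The Power of $A$ in Theorem 2

Let $\gamma\ge1/2$. Take states $0,\dots,j$ and an absorbing dead state, and start at 0. State $j$ is an absorbing goal with reward 1. All other states give the same observation and no reward.

Under $\hat P$, every state $i<j$ leads to the dead state. Under $P_\theta$, for $\theta\in\mathcal A^j$, action $\theta_{i+1}$ in state $i$ leads to state $i+1$ with probability $D/2$. Thus $\mathrm{Dist}=D$.

The value of a policy is $H\gamma^{j-1}(D/2)^j$ times the probability that its first $j$ actions equal $\theta$. The coupling argument of Lemma 4 applies with $\omega=A^{-j}$. So accuracy $H(D/4)^j/2$ requires $T\ge A^j/2-2$, although $\ln|\Theta|$ is only $j\ln A$.

## Appendix C. Proofs for Section 4

### C.1 Proofs of Lemmas 1 and 2

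Suppose $\mathrm{Dist}(P,\hat P)\le D$, and let $Y_o$ be matrices with $\|Y_o\|\le y$. For every action $a$, the triangle inequality applied to each row gives

$$\Big\|\sum_oB_{a,o}Y_o\Big\|\le y,\qquad\Big\|\sum_o(B_{a,o}-\hat B_{a,o})Y_o\Big\|\le Dy. \tag{4}$$

Write $E(g)=B(g)-\hat B(g)$. If $g=\sum_{a,o}\pi(a)\,e_{(a,o)}\,g_{a,o}$, then

$$B(g)=\sum_{a,o}\pi(a)\,B_{a,o}B(g_{a,o}),$$

$$E(g)=\sum_{a,o}\pi(a)\Big[(B_{a,o}-\hat B_{a,o})\hat B(g_{a,o})+B_{a,o}E(g_{a,o})\Big]. \tag{5}$$

*Proof of Lemma 1.* The two matrix bounds follow from (4) and (5) by induction on $n$, with $g_{a,o}=x_{(a,o)}$. The first bound also holds for $\hat B$.

For the value bound, use the probe $(\pi,\,2r(a_t,o_t)-1)$ of length $t$. It shows that the expected rewards at step $t$ differ by at most $tD/2$. Finally, $\sum_{t\ge1}t\gamma^{t-1}=H^2$. ∎

*Proof of Lemma 2.* Let $z=z_x$.

For part 1, (1) gives $|\bar x|\le S^2\rho_n\le2S^2\nu_n$. Since $\pi(a)\le1=A\,U(a,o)$, we also have

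$$|z|\le S^2A\,U\rho_{n-1}+S^2\rho_n\le2S^2A\,\nu_n .$$

For part 2, note that $|\bar x|\le\mathbb E_{x'}\big[|c_x(x')|\,|x'|\big]$. Each $|x'|$ is a probe, and every $B_h$ has nonnegative entries. So Lemma 1 and (1) give $\|B(|\bar x|)\|\le S$. Applying this to both terms of $z$, and using (4) for the first, gives $\|B(|z|)\|\le2S$.

For part 3, (1) gives

$$\hat B(z)=\sum_{a,o}\pi(a)\hat B_{a,o}\hat B(x_{(a,o)})-\hat B(x)=0 .$$

Hence $B(z)=E(z)$. By Lemma 1 and (1), the surrogate $g$ of a probe of length $m$ satisfies $\|\hat B(g)\|\le1$ and $\|E(g)\|\le SmD$. Apply (4) and (5) to the first term of $z$ to obtain

$$\|B(z)\|\le D+S(n-1)D+SnD\le2SnD .\qquad∎$$

### C.2 Proof of Lemma 3

Let $B'$ denote the matrices of $P'$. Put $\mathbf B(g)=\mathrm{diag}(B(g),B'(g))$ and $u=(q,-q)\in\mathbb R^{2S}$. Then

$$u^\top\mathbf B(g)\mathbf 1=\sum_hg(h)\big(P(h)-P'(h)\big).$$

For $w\in\mathbb R^{2S}$, define

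$$\Phi_n(w)=\sup_{x\in\mathcal X_n}|u^\top\mathbf B(x)w| .$$

Lemma 1 gives $\Phi_n(w)\le2\|w\|_\infty$. Using the probes $(\pi,\,2r(a_t,o_t)-1)$ again, we get

$$|v^\pi(P)-v^\pi(P')|\le\frac1{2\gamma}\sum_{t\ge0}\gamma^t\,\Phi_t(\mathbf 1). \tag{6}$$

**Step 1: a telescoping identity.** Fix $x=(\pi,\phi)\in\mathcal X_n$. For $0\le s\le n$, put

$$x^{(s)}=\sum_{h\in\mathcal H_s}\pi(h)\,e_h\,\overline{x_h}.$$

Then $x^{(0)}=\bar x$. Also $x^{(n)}=x$, because a probe of length 0 equals its surrogate. By the definition of a defect,

$$x^{(s+1)}-x^{(s)}=\sum_{h\in\mathcal H_s}\pi(h)\,e_h\,z_{x_h}.$$

Summing over $s$ gives

$$x=\bar x+\sum_{m=1}^n\ \sum_{h\in\mathcal H_{n-m}}\pi(h)\,e_h\,z_{x_h},\qquad z_{x_h}\in\mathcal Z_m. \tag{7}$$

**Step 2: a recursion.** Fix $m$ and $w$. For $h\in\mathcal H_{n-m}$, put $w_h=\mathbf B(z_{x_h})w$. Among these finitely many vectors, choose a basis $w_{h_1},\dots,w_{h_J}$ of their span with maximal volume. Then $J\le2S$. By Cramer's rule, $w_h=\sum_i\phi_i(h)w_{h_i}$ with $|\phi_i(h)|\le1$.

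Each pair $(\pi,\phi_i)$ is a probe of length $n-m$. Therefore

$$\Big|\sum_h\pi(h)\,u^\top\mathbf B(e_h)\,w_h\Big|=\Big|\sum_{i=1}^Ju^\top\mathbf B\big((\pi,\phi_i)\big)w_{h_i}\Big|\le2S\sup_{z\in\mathcal Z_m}\Phi_{n-m}\big(\mathbf B(z)w\big).$$

Combining this with (7) yields

$$\Phi_n(w)\le\sup_{x\in\mathcal X_n}|u^\top\mathbf B(\bar x)w|+2S\sum_{m=1}^n\ \sup_{z\in\mathcal Z_m}\Phi_{n-m}\big(\mathbf B(z)w\big). \tag{8}$$

**Step 3: unrolling.** Let $\mathbf m=(m_0,\dots,m_j)$ with $m_0\ge0$ and $m_1,\dots,m_j\ge1$. Define

$$G(\mathbf m)=\sup\big|u^\top\mathbf B(\bar x\,z_1\cdots z_j)\mathbf 1\big|,\qquad F(\mathbf m)=\sup\Phi_{m_0}\big(\mathbf B(z_1\cdots z_j)\mathbf 1\big).$$

The suprema are over $x\in\mathcal X_{m_0}$ and $z_i\in\mathcal Z_{m_i}$. By (8),

$$F(m_0,\dots,m_j)\le G(m_0,\dots,m_j)+2S\sum_{m=1}^{m_0}F(m_0-m,\,m,\,m_1,\dots,m_j).$$

Start from $F(t)=\Phi_t(\mathbf 1)$ and apply this inequality $k$ times:

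$$\Phi_t(\mathbf 1)\le\sum_{j=0}^{k-1}(2S)^j\sum_{m_0+\dots+m_j=t}G(\mathbf m)\;+\;(2S)^k\sum_{m_0+\dots+m_k=t}F(\mathbf m). \tag{9}$$

**Step 4: terms with $k$ defects.** Lemma 2(3), applied to both models, gives $F(\mathbf m)\le2\prod_{i=1}^k(2Sm_iD)$. We have $\sum_{m\ge0}\gamma^m=H$ and $\sum_{m\ge1}m\gamma^m=\gamma H^2$. So the last term of (9) contributes to (6) at most

$$\frac H\gamma\big(4S^2D\,\gamma H^2\big)^k\le H\,(4S^2H^2D)^k. \tag{10}$$

**Step 5: terms with fewer defects.** Put $\nu_{\mathbf m}=\nu_{m_0}\cdots\nu_{m_j}$ and

$$\mathrm{Hel}_{\mathbf m}^2=\sum_h\nu_{\mathbf m}(h)\Big(\sqrt{P(h)}-\sqrt{P'(h)}\Big)^2 .$$

Let $g=\bar x\,z_1\cdots z_j$. Parts 1 and 2 of Lemma 2 give

$$|g|\le2S^2(2S^2A)^j\,\nu_{\mathbf m},\qquad\sum_h|g(h)|\,P(h)\le S(2S)^j .$$

The second bound also holds for $P'$. By the Cauchy–Schwarz inequality,

$$\Big|\sum_hg\,(P-P')\Big|^2\le\sum_h|g|\big(\sqrt P+\sqrt{P'}\big)^2\cdot\sum_h|g|\big(\sqrt P-\sqrt{P'}\big)^2\le8S^3(4S^3A)^j\,\mathrm{Hel}_{\mathbf m}^2 .$$

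Hence $G(\mathbf m)\le\sqrt{8S^3(4S^3A)^j}\;\mathrm{Hel}_{\mathbf m}$.

For the random lengths of Algorithm 1, we have $\gamma^{m_0+\dots+m_j}=H(\gamma H)^j\Pr[\mathbf m]$. Since $j<K$, the first $j+1$ lengths and the history of those segments are a function of the record. Jensen's inequality and the data-processing inequality therefore give $\mathbb E\,\mathrm{Hel}_{\mathbf m}\le\mathrm{Hel}(P,P')$.

Finally, $2S\cdot H\cdot\sqrt{4S^3A}=\sqrt\Gamma\ge4$ and $2\gamma\ge1$. So the first sum in (9) contributes to (6) at most

$$H\sqrt{8S^3}\;\mathrm{Hel}(P,P')\sum_{j=0}^{k-1}\Gamma^{j/2}\le4H\sqrt{S^3\Gamma^{k-1}}\;\mathrm{Hel}(P,P').$$

Adding (10) proves the lemma. ∎

### C.3 Proof of Theorem 2

The records are independent and identically distributed. The likelihood ratio of a record is $P'(h)/P(h)$, because the length probabilities and policy weights cancel. So for each $P'\in\Theta$,

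$$\mathbb E\exp\Big(\tfrac12\big(\mathcal L(P')-\mathcal L(P)\big)\Big)=\Big(1-\tfrac12\mathrm{Hel}^2(P,P')\Big)^T\le e^{-T\,\mathrm{Hel}^2(P,P')/2}.$$

By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\mathcal L(P')-\mathcal L(P)\le2\beta-T\,\mathrm{Hel}^2(P,P')\quad\text{for all }P'\in\Theta .$$

Work on this event. Then $P\in\Theta_T$, so $\mathrm{Dist}(\tilde P,\hat P)\le\mathrm{Dist}$. Also $\mathcal L(\tilde P)\ge\mathcal L(P)-2\beta$, so $\mathrm{Hel}^2(P,\tilde P)\le4\beta/T$. Lemma 3 with $D=\mathrm{Dist}$ now gives (3).

The stated lower bound on $T$ implies $T\ge2^k$, and hence $k\le K$. It also makes the right side of (3) at most $\epsilon/2$. An optimal policy for $\tilde P$ is therefore $\epsilon$-optimal for $P$. ∎

### C.4 Proofs of Corollaries 1 and 2

*Corollary 1.* Put $\xi=\delta/(KHT)$. Cover the unit cube of dimension $S^2A|\mathcal O|$ by closed cubes of side $1/\lceil S|\mathcal O|/\xi\rceil$. From each cube that contains a transition matrix, select one that is closest to $\hat P$. The selected matrices form $\Theta$, which has the stated size.

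For every $P$ there is then $P^\dagger\in\Theta$ with

$$\mathrm{Dist}(P^\dagger,P)\le\xi,\qquad\mathrm{Dist}(P^\dagger,\hat P)\le\mathrm{Dist}(P,\hat P).$$

SFP takes at most $KHT$ steps in expectation. So its runs on $P$ and $P^\dagger$ can be coupled to agree except with probability $\xi KHT/2\le\delta$. By Lemma 1, the values of any policy under $P$ and $P^\dagger$ differ by at most $\xi H^2/2\le H/T$. Now apply Theorem 2 to $P^\dagger$. ∎

*Corollary 2.* If $c>2$, take $\kappa=(c-2)/4$. Then $\zeta\le4S^{-(c-2)/2}$. For large $S$, some $k$ depending only on $c$ and $c'$ satisfies $\zeta^k\le S^{-c'}/(8H)$. Corollary 1 with $\delta=1/4$ then gives a polynomial budget.

If $c<1/3$, take $\kappa=\min\{c,(1-3c)/7\}$ and $D=S^{-c}$. Then

$$D\le1/H,\qquad H^7D^{-3}\le S,\qquad S^{-c'}\le DH^2/16 .$$

So Theorem 1(a) applies. Its instance has $A\ge S^c$ and $|\mathcal O|\le S$, which gives $SA|\mathcal O|\le A^{1+2/c}$. Hence $\tfrac12A^{H/4}-2=(SA|\mathcal O|)^{\Omega(H)}$. ∎

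## Appendix D. Future Directions

**The critical exponent.** Corollary 2 leaves the range $1/3\le c\le2$ open. Our upper bound loses one factor of $S$ in the design (1) and another in the recursion (8). Either loss may be avoidable.

**Few actions.** Theorem 1(a) uses a large action set, and Theorem 1(b) uses quasi-polynomially many states. We do not know whether exponential hardness at $\mathrm{Dist}\le1/H$ is possible with two actions and polynomially many states.

**Computation.** SFP computes optimal designs over policies, maximizes a likelihood and plans in a partially observed model. None of these steps is efficient in general. It would be useful to reduce all three to calls to a planner for known models.
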